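\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{On Bounded Differences for Correlated Gaussians: \\
A Proof by Induction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a simpler proof of the Gaussian bounded-differences inequality of Zou and Vershynin: if $f$ has bounded-differences constants $b$ and $X\sim\mathcal N(\mu,\Sigma)$, then $f(X)-\E f(X)$ has subgaussian norm $O(\sqrt{\kappa(\Sigma)}\,\|b\|_2)$, where $\kappa(\Sigma)$ is the condition number.

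The proof is an induction on $\lceil\kappa(\Sigma)\rceil$. It deduces the theorem from the classical case of independent coordinates by Jensen's inequality alone. It needs no integration by parts, no Lipschitz estimate, and no Gaussian concentration theorem.
\end{abstract}

\section{Introduction: A Reduction to Independent Coordinates}

A question of Simone Bombari, recorded in~\cite{ZV26}, asks for a dimension-free bound on the subgaussian norm of $\sgn(Wx)$, where $W$ is a square Gaussian matrix and $x$ is an independent standard Gaussian vector. For fixed $W$ the signs are correlated, so McDiarmid's inequality does not apply directly. Zou and Vershynin~\cite{ZV26} settled the question by extending that inequality to well-conditioned Gaussian vectors. This note shows that the extension follows by iterating McDiarmid's inequality itself.

\begin{itemize}
\item \textbf{The earlier argument (\cite[Theorem~2]{ZV26}):}
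Following Barber and Kolar~\cite[Lemma~4.5]{BK18}, one splits the Gaussian vector into an isotropic part and an independent remainder. McDiarmid's inequality handles the isotropic part. For the remainder, one differentiates the smoothed function, bounds its gradient using integration by parts, and invokes Gaussian concentration for Lipschitz functions.

\item \textbf{The present argument (Theorem~\ref{thm:main}):}
We borrow the idea of splitting the covariance, but use three independent summands, $X=U+V+G$, and group them in two ways. The sum $V+G$ is better conditioned than $X$, so induction applies to it. The sum $U+V$ has independent coordinates, so McDiarmid's inequality applies to it. Jensen's inequality lets us use $V$ in both groups.
\end{itemize}

\section{Main Result: Induction on the Condition Number}

For a random variable $\xi$ and a random vector $Y$, put
\[
\|\xi\|_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le 2\},
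\qquad
\|Y\|_{\psi_2}=\sup_{\|v\|_2=1}\|\langle v,Y\rangle\|_{\psi_2}.
\]
If $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2}$ for all $\lambda\in\R$, then $\|\xi\|_{\psi_2}\le C\sigma$; see~\cite[Proposition~2.6.1]{Ver26}. Throughout, $C$ denotes an absolute constant that may vary between statements. We write $\kappa(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, and $A\preceq B$ means that $B-A$ is positive semidefinite. Subscripts on $\E$ list the independent variables being averaged.

\begin{definition}[Bounded differences]
Let $b\in[0,\infty)^n$. We say that a measurable $f:\R^n\to\R$ has bounded-differences constants $b$ if $|f(x)-f(y)|\le b_i$ for every $i$ and all $x,y$ that agree outside coordinate $i$.
\end{definition}

Such an $f$ is bounded, since $|f(x)-f(0)|\le\sum_i b_i$. Directly from the definition, the same constants serve for $x\mapsto f(a+sx)$, where $a\in\R^n$ and $s>0$, and for $x\mapsto\E f(x+G)$, where $G$ is any random vector.

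\begin{theorem}[Zou and Vershynin]\label{thm:main}
Suppose that $f:\R^n\to\R$ has bounded-differences constants $b$, and that $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. Then
\[
\|f(X)-\E f(X)\|_{\psi_2}\le C\sqrt{\kappa(\Sigma)}\,\|b\|_2 .
\]
\end{theorem}

The only concentration result in the proof is McDiarmid's classical inequality~\cite{McD89}, in its exponential-moment form (see, e.g., \cite[proof of Theorem~6.2]{BLM13}). It says that if $Z$ has independent coordinates and $f$ has bounded-differences constants $b$, then for every $\lambda\in\R$,
\begin{equation}\label{eq:classical}
\E e^{\lambda f(Z)}\le K e^{\lambda\E f(Z)},
\qquad\text{where}\quad K=\exp\!\big(\lambda^2\|b\|_2^2/8\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By translating and rescaling, we may assume that $\mu=0$ and $\lambda_{\min}(\Sigma)=1$. Fix $b$ and $\lambda$. We show by induction on the integer $k\ge1$ that every $f$ with constants $b$ satisfies
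\begin{equation}\label{eq:claim}
\E e^{\lambda f(X)}\le K^k e^{\lambda\E f(X)}
\qquad\text{whenever } X\sim\mathcal N(0,\Sigma)\text{ and } I\preceq\Sigma\preceq kI.
\end{equation}
The theorem then follows by taking $k=\lceil\kappa(\Sigma)\rceil\le2\kappa(\Sigma)$. For $k=1$ we have $\Sigma=I$, and \eqref{eq:classical} applies. Now assume \eqref{eq:claim} for some $k\ge1$, and let $I\preceq\Sigma\preceq(k+1)I$.

\medskip
\noindent\emph{Step 1: Three summands.}
Write $\Sigma=I+kD$, so that $0\preceq D\preceq I$. We can realize $X$ as $U+V+G$, with independent (possibly degenerate) Gaussian vectors
\[
U\sim\mathcal N(0,D),\qquad V\sim\mathcal N(0,I-D),\qquad G\sim\mathcal N(0,kD).
\]
Then $U+V\sim\mathcal N(0,I)$, while $V+G$ has covariance $I+(k-1)D$, which lies between $I$ and $kI$.

\medskip
\noindent\emph{Step 2: Using the middle summand twice.}
We have
\begin{align*}
\E e^{\lambda f(X)}
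&\le K^k\,\E_U\exp\!\big(\lambda\,\E_{V,G}\,f(U+V+G)\big)\\
&\le K^k\,\E_{U,V}\exp\!\big(\lambda\,\E_G\,f(U+V+G)\big)\\
&\le K^{k+1}\exp\!\big(\lambda\,\E f(X)\big).
\end{align*}
The first line is the induction hypothesis for the vector $V+G$ and the function $f(U+\cdot)$, with $U$ held fixed. The second is Jensen's inequality in $V$. The third is \eqref{eq:classical} for the vector $U+V$ and the function $z\mapsto\E_G f(z+G)$. This proves \eqref{eq:claim} for $k+1$.
\end{proof}

As in~\cite{ZV26}, the theorem covers bounded maps applied to each coordinate.

\begin{corollary}\label{cor:coordinatewise}
For $X$ as in Theorem~\ref{thm:main} and any measurable $\phi:\R\to[-1,1]$, the vector $Y=(\phi(X_i))_{i\le n}$ satisfies
\[
\|Y-\E Y\|_{\psi_2}\le C\sqrt{\kappa(\Sigma)}.
\]
\end{corollary}

Indeed, for a unit vector $v$, the marginal $\langle v,Y\rangle$ is a function of $X$ with constants $b_i=2|v_i|$, so the theorem applies with $\|b\|_2=2$.

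\begin{remark}[Other classes of functions]
The induction proves a general transfer principle. Consider any class of bounded measurable functions that is closed under translations and under convolution with Gaussian measures. If, for some $\lambda$ and $K$, all its members satisfy $\E e^{\lambda f(Z)}\le Ke^{\lambda\E f(Z)}$ with $Z\sim\mathcal N(0,I)$, then all of them satisfy \eqref{eq:claim}.
\end{remark}

\begin{remark}[Comparison with earlier proofs]
Inequality \eqref{eq:claim} bounds the logarithmic moment generating function of $f(X)-\E f(X)$ by $\lceil\kappa(\Sigma)\rceil\lambda^2\|b\|_2^2/8$. The gradient computation in~\cite{ZV26} gives the smaller factor $1+\frac2\pi(\kappa(\Sigma)-1)$ in place of $\lceil\kappa(\Sigma)\rceil$. The difference affects only the value of $C$.

Independently of~\cite{ZV26}, Roth~\cite{Rot26} derived McDiarmid's inequality under dependence from approximate tensorization of entropy. We rely here on the account of his work in~\cite[Remark~5]{ZV26}, according to which it also covers strongly log-concave, log-smooth measures. The induction above uses no entropy inequality, but its Step~1 is specific to Gaussian vectors.
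\end{remark}

\section{Application: Bombari's Question}

For completeness, we recall how the theorem answers the original question. Both the statement below and the idea of dividing the rows into two blocks are from~\cite[Corollary~6]{ZV26}.

\begin{corollary}
Suppose that all entries of $W\in\R^{n\times n}$ and $x\in\R^n$ are independent $\mathcal N(0,1)$ variables. Writing $\|\cdot\|_{\psi_2\mid W}$ for the subgaussian norm with $W$ held fixed, we have
\[
\E\|\sgn(Wx)\|_{\psi_2\mid W}\le C.
\]
\end{corollary}

\begin{proof}
Any random vector of at most $n$ signs has subgaussian norm at most $\sqrt{n/\log2}$, which settles $n=1$. For $n\ge2$, divide the rows of $W$ into blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. By the triangle inequality, it suffices to treat a single block $A\in\R^{m\times n}$, where $m\le2n/3$.

By~\cite[Theorem~II.13]{DS01}, with probability at least $1-2e^{-t^2/2}$ all $m$ singular values of $A$ lie within $\sqrt m+t$ of $\sqrt n$. For $t=\sqrt n/12$ this places them in $[\sqrt n/10,\,2\sqrt n]$, and then $\kappa(AA^\top)\le400$. Given $A$, we have $Ax\sim\mathcal N(0,AA^\top)$, and $\sgn(Ax)$ has mean zero by symmetry. Use Corollary~\ref{cor:coordinatewise} on this event and the trivial bound on its complement to get
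\[
\E\|\sgn(Ax)\|_{\psi_2\mid A}\le20C+2e^{-n/288}\sqrt{n/\log2}.
\]
The right side is bounded uniformly in $n$.
\end{proof}

\section*{Acknowledgments}
Theorem~\ref{thm:main} and both corollaries are due to Zou and Vershynin, and the use of covariance splitting for the sign function goes back to Barber and Kolar. The contribution of this note is the induction with overlapping groups of summands, for which we know of no earlier source.

\begin{thebibliography}{BLM13}

\bibitem[BK18]{BK18}
Rina Foygel Barber and Mladen Kolar.
ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models.
\emph{Ann. Statist.}, 46(6B):3422--3450, 2018.

\bibitem[BLM13]{BLM13}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[DS01]{DS01}
Kenneth R. Davidson and Stanis{\l}aw J. Szarek.
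Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces, Vol.~I}, pages 317--366. North-Holland, 2001.

\bibitem[McD89]{McD89}
Colin McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, London Math. Soc. Lecture Note Ser.~141, pages 148--188. Cambridge University Press, 1989.

\bibitem[Rot26]{Rot26}
Valentin Roth.
On McDiarmid's inequality under dependence via approximate tensorization of entropy.
arXiv:2606.12720, 2026.

\bibitem[Ver26]{Ver26}
Roman Vershynin.
\emph{High-Dimensional Probability: An Introduction with Applications in Data Science}.
Cambridge University Press, second edition, 2026.

\bibitem[ZV26]{ZV26}
Guangyi Zou and Roman Vershynin.
On the subgaussianity of quantized linear maps: An AI-assisted note.
arXiv:2605.27563, 2026 (revised version).

\end{thebibliography}

\end{document}
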